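# The distribution-free bound for the long chain: A direct proof with an explicit production plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the tight lower bound of Bidkhori, Simchi-Levi and Wei on the expected sales of the long chain. The bound concerns balanced systems with unit capacities and independent demands that have mean one, values in $[0,\theta]$ for some $\theta\ge 2$, and a given upper bound on their partial expectations. We write down one feasible production plan and find its expected sales by summing a geometric series. The proof needs no reduction to a worst-case distribution and no formula for the optimal sales of the chain. It also applies when each product has its own bound on the partial expectation.

*Keywords:* Process flexibility, long chain, partial expectations, distribution-free bounds, decision rules

## 1. Introduction

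A manufacturer must usually decide which plants can make which products before it knows much about demand. The long chain of Jordan and Graves [1] is an inexpensive choice: every plant makes two products, and the links form a single cycle. It is therefore useful to know what sales this design guarantees when only a few demand statistics are available.

Bidkhori, Simchi-Levi and Wei [2, Theorem 1] answered this question for balanced systems with unit capacities and independent, bounded demands of mean one. Their guarantee is a closed-form expression in the system size, the demand range and a bound on the expected excess of demand over its mean. It is tight for every system size.

The purpose of this paper is to prove that theorem by a simpler route. We split each demand into three weights, and use the weights to divide the capacity of each plant between its two products. Two one-line inequalities show that the resulting plan is feasible. Its expected sales equal the bound under *every* admissible demand distribution, so distributions never have to be compared with one another.

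### 1.1. Literature Review

Chou, Chua, Teo and Zheng [3] evaluate large chains through a random walk, and Simchi-Levi and Wei [4] develop a theory of finite chains based on supermodularity. Wang and Zhang [5] obtain an asymptotic distribution-free bound from the mean and variance of demand. Chen, Chou and Sun [6] give a distribution-free analysis of the long chain under supply disruptions.

The closest work is [2], which contains the only earlier proof of the theorem that we know. That proof has four steps.

1. Concavity of the sales function and the inequalities of Madansky [7] and Ben-Tal and Hochman [8] replace the demands by three-point variables.
2. A second comparison, made one product at a time, raises all partial expectations to their common upper bound.
3. The demands now being i.i.d., Theorem 5 of [4] expresses the optimal expected sales through a Markov chain of leftover capacities.
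4. The distribution of this Markov chain is found by induction.

Our proof invokes none of these results, but it owes two ideas to them. The weights in Section 3 come from the spreading of mass onto three points in [8] and [2]. The capacity split in Section 4 is modeled on the leftover-capacity recursion $w\mapsto\min\{1,(w+1-d)^+\}$ used in [3, 4, 2], which is affine in $w\in[0,1]$ at those three demand values. Bounding a stochastic program by a decision rule built from piecewise linear functions of the data is also an established technique; see [9]. Our contribution is the particular plan and its direct verification. We do not treat the separate estimate for unbalanced systems in [2, Theorem 2].

## 2. Model and Assumptions

There are $m\ge2$ plants of unit capacity and $m$ products, with indices taken modulo $m$. A flexibility structure $\mathscr A$ is the set of pairs $(i,j)$ for which plant $i$ can make product $j$. Its sales under a demand vector $\mathbf d$ are

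$$
S(\mathbf d,\mathscr A):=\max\Big\{\sum_{(i,j)\in\mathscr A}f_{ij}\ :\ \mathbf f\in\mathbb R_+^{\mathscr A},\quad \sum_i f_{ij}\le d_j\ \ \forall j,\quad \sum_j f_{ij}\le 1\ \ \forall i\Big\}.
$$

In the *long chain* $\mathscr C$, plant $j$ can make products $j$ and $j+1$.

Fix $\theta>1$ and $0\le\gamma\le(\theta-1)/\theta$, which is the range of $\gamma$ assumed in [2, Section 4.2]. We call a random variable $D$ *$\gamma$-admissible* if

$$
0\le D\le\theta\ \text{ almost surely},\qquad \mathbb E[D]=1,\qquad \mathbb E[(D-1)^+]\le\gamma .
$$

The last condition is called being $\gamma$-centralized in [2]. We write

$$
\rho:=1-\frac{\theta\gamma}{\theta-1}\in[0,1].
$$

## 3. Decomposing the Demand

We first express a demand as a weighted average of $0$, $1$ and $\theta$, in such a way that the expected weights do not depend on its distribution.

**Lemma 1.** *If $D$ is $\gamma$-admissible, there are nonnegative random variables $a,r,b$, each a function of $D$, such that*

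$$
a+r+b=1,\qquad D=r+\theta b,\qquad \mathbb E[a]=\gamma,\qquad \mathbb E[r]=\rho,\qquad \mathbb E[b]=\frac{1-\rho}{\theta}=\frac{\gamma}{\theta-1}.
$$

*Proof.* The nonnegative variable

$$
t:=\min\Big\{D,\ \frac{\theta-D}{\theta-1}\Big\}=D-\frac{\theta}{\theta-1}(D-1)^+
$$

has mean at least $\rho$. Choose a constant $\lambda\in[0,1]$ so that $r:=\lambda t$ has mean $\rho$, and put

$$
b:=\frac{D-r}{\theta},\qquad a:=\frac{\theta-D-(\theta-1)r}{\theta}.
$$

Both are nonnegative because $r\le t$. The stated identities follow by substitution. $\square$

## 4. Worst-Case Analysis of the Long Chain

In this section, we prove the bound, verify that it is attained, and record two further uses of Lemma 1.

### 4.1. The Lower Bound

The idea behind the plan is as follows. A product with demand $0$ releases a unit of capacity, a product with demand $1$ lets spare capacity pass to the next product, and a product with demand $\theta$ absorbs it. We let each product play these three roles in the proportions $a$, $r$ and $b$.

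**Theorem 1** (Bidkhori, Simchi-Levi and Wei [2])**.** *Let $\theta\ge2$, and let $D_1,\dots,D_m$ be independent and $\gamma$-admissible, not necessarily identically distributed. Then*

$$
\mathbb E[S(\mathbf D,\mathscr C)]\ \ge\ m\Big(1-\frac{\gamma(\theta-1)}{\theta}-\frac{\gamma}{\theta}\Big(1-\frac{\theta\gamma}{\theta-1}\Big)^{m-1}\Big). \tag{1}
$$

*Proof.* Take weights $a_j,r_j,b_j$ for each $D_j$ as in Lemma 1, and define

$$
x_j:=\sum_{k=0}^{m-2}r_jr_{j-1}\cdots r_{j-k+1}\,a_{j-k}, \tag{2}
$$

where the term $k=0$ is $a_j$. Replacing each $a_i$ by its upper bound $1-r_i$ makes the sum telescope, so $0\le x_j\le1$. Also $x_j\le a_j+r_jx_{j-1}$, because the right side is the same sum extended to $k=m-1$.

Let plant $j$ reserve $1-x_j$ units for product $j$ and $x_j$ units for product $j+1$. Product $j$ can then sell

$$
s_j:=1-a_j+b_jx_{j-1}
$$

units, since both its reserved capacity and its demand are at least $s_j$:

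$$
\begin{aligned}
1-x_j+x_{j-1}&\ \ge\ 1-a_j+(1-r_j)x_{j-1}\ \ge\ s_j &&\text{as } 1-r_j\ge b_j,\\
D_j&\ =\ 1-a_j+(\theta-1)b_j\ \ge\ s_j &&\text{as } \theta-1\ge1\ge x_{j-1}.
\end{aligned}
$$

Hence $S(\mathbf D,\mathscr C)\ge\sum_j s_j$.

By (2), the factors in each term of $b_jx_{j-1}$ belong to distinct products, so they are independent. Therefore

$$
\mathbb E[s_j]=1-\gamma+\frac{1-\rho}{\theta}\sum_{k=0}^{m-2}\rho^k\gamma=1-\gamma+\frac{\gamma}{\theta}\,(1-\rho^{m-1}).
$$

Summing over $j$ gives (1). $\square$

### 4.2. Tightness

The plan is optimal whenever all demands lie in $\{0,1,\theta\}$ and the weights are the corresponding indicators. This recovers the tightness statement of [2].

**Proposition 1.** *Let $\theta\ge2$, and let $D_1,\dots,D_m$ independently take the values $0,1,\theta$ with probabilities $\gamma,\rho,\gamma/(\theta-1)$. These demands are $\gamma$-admissible, and equality holds in (1).*

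*Proof.* We have $\mathbb E[D_j]=1$ and $\mathbb E[(D_j-1)^+]=\gamma$. The indicators of $D_j=0$, $D_j=1$ and $D_j=\theta$ have all the properties in Lemma 1, so we use them as $a_j,r_j,b_j$. It suffices to show that $S(\mathbf D,\mathscr C)\le\sum_j s_j$ for every outcome.

If no demand is zero, then $\sum_j s_j=m$, the total capacity. Otherwise, the zero demands cut the cycle into maximal runs of products with positive demand. Within a run, (2) gives $s_j=2$ for the first product with demand $\theta$, if there is one, and $s_j=1$ for every other product.

Consider a run of length $\ell$. If all its demands equal $1$, the plan sells its entire demand $\ell$. If not, the plan sells $\ell+1$, the entire capacity of the plants that can serve the run. In neither case can another plan sell more in that run. $\square$

### 4.3. Non-Homogeneous Partial Expectations and Other Structures

The feasibility argument never uses symmetry among the products, so each product may have its own bound $\gamma_j$.

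**Corollary 1.** *Let $\theta\ge2$ and $0\le\gamma_j\le(\theta-1)/\theta$, and put $\rho_j:=1-\theta\gamma_j/(\theta-1)$. If the demands are independent and $D_j$ is $\gamma_j$-admissible for each $j$, then*

$$
\mathbb E[S(\mathbf D,\mathscr C)]\ \ge\ \sum_{j=1}^m\Big(1-\frac{\gamma_j(\theta-1)}{\theta}-\frac{\gamma_j}{\theta}\prod_{i\ne j}\rho_i\Big).
$$

*Equality holds when each $D_j$ takes the values $0,1,\theta$ with probabilities $\gamma_j,\rho_j,\gamma_j/(\theta-1)$.*

*Proof.* Use the same plan, applying Lemma 1 to $D_j$ with parameter $\gamma_j$. Since $\mathbb E[a_i]=\frac{\theta-1}{\theta}(1-\rho_i)$, the expectation of (2) telescopes, and

$$
\mathbb E[x_{j-1}]=\frac{\theta-1}{\theta}\Big(1-\prod_{i\ne j}\rho_i\Big).
$$

Substituting into $\mathbb E[s_j]=1-\gamma_j+\frac{\gamma_j}{\theta-1}\mathbb E[x_{j-1}]$ gives the bound. The argument for equality in Proposition 1 treats each outcome separately and applies unchanged. $\square$

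Finally, the three-point distribution is shown in [2, Proposition 2] to be the worst case for every flexibility structure. We did not need this fact, but it also follows from Lemma 1. Allow any structure $\mathscr A$, any number of plants, any capacities and any $\theta>1$. Let the demands be independent with means $\mu_j>0$, and let $D_j/\mu_j$ be $\gamma_j$-admissible with weights $a_j,r_j,b_j$.

Given $\mathbf D$, independently set $D_j^*$ to $0,\mu_j,\theta\mu_j$ with probabilities $a_j,r_j,b_j$. Then the $D_j^*$ are independent, take these values with probabilities $\gamma_j,\rho_j,\gamma_j/(\theta-1)$, and satisfy $\mathbb E[\mathbf D^*\mid\mathbf D]=\mathbf D$. The conditional expectation given $\mathbf D$ of an optimal flow for $\mathbf D^*$ is therefore feasible for $\mathbf D$, which yields $\mathbb E[S(\mathbf D,\mathscr A)]\ge\mathbb E[S(\mathbf D^*,\mathscr A)]$. This is the standard coupling form of the inequality of [8].
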